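# Cheap Multi-tier Aggregation Trees Are Hard to Find under ETH, Even with $(\log N)^{1/3-\gamma}$ Times More Tiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-tier decentralized federated learning organizes $N$ workers into an aggregation tree. Finding the $H$-tier topology of least total communication cost is the bounded-depth minimum spanning tree problem. All known polynomial-time algorithms with a polylogarithmic cost ratio multiply the number of tiers by nearly $\log N$. We prove that a loss of this kind is unavoidable for general symmetric link costs. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm that may use $(\log N)^aH$ tiers always comes within a factor $2^{(\log N)^b}$ of the best $H$-tier cost, provided that $a+b<1/3$ or $5a+b<1$. Known algorithms succeed when $a,b>0$ and $a+b>1$. In particular, under ETH a polylogarithmic ratio is impossible in polynomial time with $(\log N)^{1/3-\gamma}H$ tiers, for every fixed $\gamma>0$. Under Gap-ETH, a polynomial-time algorithm that uses $O(H)$ tiers must lose a polynomial factor in cost. The proof builds a layered network that forgets information only after a delay, so that every useful backward detour is long.**

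***Index Terms*—Decentralized federated learning, Multi-tier topology, Bounded-depth spanning tree, Shallow-light tree, Hardness of approximation.**

## I. Introduction

Federated learning trains a common model while the data stay on the workers [1]. Decentralized federated learning (DFL) has no dedicated parameter server, so the workers must organize the aggregation themselves. Ma *et al.* [2] proposed FRACTAL, which clusters the workers, elects an aggregator in each cluster, and repeats this on the aggregators. Their design rests on the idea that additional tiers relieve the communication burden. Any such design faces three issues:

- **Communication Resource:** Every link of the topology consumes air time or energy in every round. The total should be small.
- **Number of Tiers:** Every tier adds a sequential aggregation step. A minimum spanning tree has the least total cost, but it may need $\Omega(N)$ tiers.
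- **Two-way Links:** Every link carries one model down and one model up. Its cost per round is therefore symmetric, and either end can act as the aggregator.

This raises a basic question: *how many extra tiers does an efficient algorithm need in order to approach the cost of the best $H$-tier topology?*

We say that an algorithm has *slack* $\alpha$ and *ratio* $\beta$ if it uses at most $\alpha H$ tiers and pays at most $\beta$ times the optimal $H$-tier cost. Marathe *et al.* [3] achieved slack and ratio $O(\log N)$ in the 1990s. Hershkowitz and Huang [4] achieve slack $O(\alpha)$ and ratio $O(\alpha N^{1/\alpha})$. The smallest slack known to give a polylogarithmic ratio in polynomial time is thus $O(\log N/\log\log N)$. To our knowledge, it has remained open whether a constant slack suffices.

We show that under ETH the slack must grow as a power of $\log N$. The main difficulty is that slack lets a tree traverse links backward, which destroys the layered structure on which reductions for directed networks rely. We overcome this by *delayed forgetting*. Each node of our network stores a few pieces of information, and each piece stays stored for many layers after it was last needed. A path can then alter a piece only by a long detour. A cheap tree for an unsatisfiable input needs many separate detours along one path.

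Our main contributions, all for general symmetric costs, are as follows:

- We give an unconditional reduction from gap satisfiability to multi-tier topology design. Its cost gap survives any prescribed slack (Theorem 1).
- Under ETH, we exclude polynomial-time algorithms with slack $(\log N)^a$ and ratio $2^{(\log N)^b}$ whenever $a+b<1/3$ or $5a+b<1$ (Theorem 2). The slack needed for a polylogarithmic ratio is therefore $(\log N)^{\Theta(1)}$.
- Under Gap-ETH, we show that constant slack $\alpha$ and running time $O(N^t)$ force the ratio $N^{\Omega(1/(\alpha^5t^4))}$, even for a constant number of tiers (Theorem 3).

Section II reviews earlier work, and Section III formulates the problem. Section IV states the reduction and derives the lower bounds from it. Section V develops a test for assignments. Section VI builds the network and proves the reduction. Section VII concludes.

## II. Related Works

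### A. Network Topology for Federated Learning

Hierarchical aggregation has been used to reduce resource consumption at the edge [5]. Marfoq *et al.* [6] design overlays for cross-silo training with guarantees on throughput. FRACTAL [2] builds many tiers greedily from label distributions and link times, and schedules each cluster by local search. It gives no approximation guarantee for the resulting topology.

### B. Bounded-depth Spanning Trees

The problem is also studied under the names hop-constrained, length-constrained and shallow-light tree. Without slack, ratio $N^\gamma$ is achievable in polynomial time for each fixed $\gamma>0$, and a polylogarithmic ratio is achievable in quasi-polynomial time [7], [8]. Our lower bounds therefore need a hypothesis that distinguishes polynomial from quasi-polynomial time.

Better results are known for special inputs. Metric costs admit ratio $O(\log N)$ without slack [9]. Planar graphs admit a polylogarithmic ratio with slack close to one [10]. For general graphs, [10] also proves hardness of ratio $\log^{2-\gamma}N$ for slack below two. We know of no earlier superpolylogarithmic lower bound that holds for every constant slack.

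### C. Hardness of Directed Network Design

Halperin and Krauthgamer [11] proved polylogarithmic hardness for directed Steiner tree. Three recent preprints [12]–[14] exclude polylogarithmic ratios for that problem in polynomial time, under hypotheses related to ETH. For example, [12] excludes the ratio $2^{c(\log N/\log\log N)^{5/9}}$. An exact depth bound can enforce the directions of a layered digraph, but a depth bound with large slack cannot.

We do not use these results. One stage of our network, read as a digraph, gives hardness of the same kind, and we claim no priority for that. Our contribution is hardness for undirected spanning trees with growing slack.

We borrow several ideas. Pricing a layer inversely to the number of links that a good solution uses there is standard [11]. Layered instances that first expand and then collapse appear in the integrality gaps of Li and Laekhanukit [15] and Bamas [16]. Splitting an assignment into parts to obtain a reduction of subexponential size follows birthday repetition [17] and distributed PCPs [18].

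## III. System Model and Problem Formulation

### A. Multi-tier Topology

Let $\mathcal V$ be a set of $N$ workers. Each pair has a cost $c(u,v)=c(v,u)\ge0$ for exchanging one model in each direction. In the notation of [2], this can be the distributing time plus the uploading time. We do not assume the triangle inequality.

An *$H$-tier topology* is a chain $\mathcal V=\mathcal V_0\supseteq\mathcal V_1\supseteq\dots\supseteq\mathcal V_H$ with $|\mathcal V_H|=1$, together with an aggregator in $\mathcal V_h$ for every worker of $\mathcal V_{h-1}\setminus\mathcal V_h$. Cluster sizes are unrestricted. The *cost* of the topology is the sum of $c$ over all worker–aggregator pairs.

**Lemma 1:** *The sets of worker–aggregator pairs of $H$-tier topologies are exactly the edge sets of rooted spanning trees of depth at most $H$.*

*Proof:* Moving from a worker to its aggregator strictly increases the highest tier to which the current worker belongs. Hence the worker in $\mathcal V_H$ is reached within $H$ moves. Conversely, given a tree, let $\mathcal V_h$ consist of the workers of depth at most $H-h$, and use parents as aggregators. ∎

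### B. Problem Formulation

Let $\mathrm{OPT}_H$ be the least cost of an $H$-tier topology. Given $c$ and $H$, an algorithm with slack $\alpha$ and ratio $\beta$ must return a topology with at most $\alpha H$ tiers and cost at most $\beta\cdot\mathrm{OPT}_H$.

Our instances can be scaled to have integer costs at most $N^2$, so we measure running time in terms of $N$. We write $\log$ for the binary logarithm. Table I lists the main notation.

TABLE I: Key Notations.

| Symbol | Semantics |
|---|---|
| $N,\ H,\ \alpha$ | Number of workers, number of tiers, slack |
| $m$ | Number of clauses of the formula $\Phi$ |
| $g$ | Number of parts into which the variables are split |
| $r,\ q$ | Number of clause groups, and clauses per group |
| $w_i,\ Y_i$ | An assignment to part $i$, and a sketch of it |
| $\rho,\ \sigma,\ z$ | Challenge, claim, read-out |
| $S,\ P$ | Number of stages, and steps per stage |
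| $R,\ D$ | Delays before assignments and sketches are forgotten |

## IV. Inapproximability Analysis

### A. Assumptions

A 3-CNF formula is *$\Delta$-bounded* if every clause has three literal positions and every variable occupies between one and $\Delta$ positions in total. A clause may repeat a variable. The formula is *$\varepsilon$-far* if every assignment violates at least an $\varepsilon$ fraction of its clauses.

**Assumption 1 (ETH [19]):** *Satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.*

**Assumption 2 (Gap-ETH [20], [21], bounded-occurrence form):** *There are constants $\Delta$, $\varepsilon\in(0,1/2]$ and $\kappa>0$ such that no $O(2^{\kappa m})$-time algorithm distinguishes satisfiable from $2\varepsilon$-far $\Delta$-bounded formulas with $m$ clauses.*

With Assumption 1 we use the quasi-linear PCP theorem [22], [23], combined with the degree reduction of [24].

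**Fact 1:** *There are constants $\Delta$ and $\varepsilon\in(0,1/2]$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to $\Delta$-bounded formulas with at most $m_0(\log m_0)^{O(1)}$ clauses. It maps satisfiable formulas to satisfiable formulas, and unsatisfiable formulas to $2\varepsilon$-far formulas.*

### B. Analysis of Lower Bounds

The following reduction is unconditional. It is proved in Sections V and VI.

**Theorem 1:** *Fix $\Delta\ge1$ and $\varepsilon\in(0,1/2]$. There is a constant $C_0$ with the following property. Let $\Phi$ be a $\Delta$-bounded formula with $m$ clauses, and let $\alpha,g,r$ be positive integers with*

$$r\,g^3\min\{r,g\}^2\le m. \tag{1}$$

*Put $H=40\alpha(g+1)$. In time $2^{C_0\alpha m/g}$ one can construct a network of $N\le2^{C_0\alpha m/g}$ workers with symmetric costs such that:*

1. *If $\Phi$ is satisfiable, then $\mathrm{OPT}_H\le H$.*
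2. *If $\Phi$ is $2\varepsilon$-far, then every spanning tree of hop diameter at most $2\alpha H$ costs at least $\exp(\varepsilon r/4)/H$.*

By Lemma 1, a topology with at most $\alpha H$ tiers has hop diameter at most $2\alpha H$. An algorithm with slack $\alpha$ therefore distinguishes the two cases whenever its ratio satisfies

$$\beta<\exp(\varepsilon r/4)/H^2. \tag{2}$$

**Theorem 2:** *Assume ETH. Let $a,b\ge0$ be constants with $a+b<1/3$ or $5a+b<1$. Then there is $\delta>0$ such that no algorithm with running time $O(N^{(\log N)^\delta})$ has slack $(\log N)^a$ and ratio $2^{(\log N)^b}$. In particular, no polynomial-time algorithm does.*

*Proof:* Enlarge $a$ and $b$ slightly to positive rationals. Choose a rational $\delta>0$ such that $3(a+b)+12\delta<1$ or $5a+b+16\delta<1$, and suppose that such an algorithm exists.

Given a formula with $m_0$ clauses, apply Fact 1 to obtain $\Phi$ with $m$ clauses. We may assume that $m$ is large. Set

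$$\alpha=\lceil m^a\rceil,\qquad g=\lceil m^{a+3\delta}\rceil,\qquad r=\lceil m^{b+\delta}\rceil .$$

The left side of Eq. (1) is at most $\min\{r^3g^3,\,rg^5\}$, so Eq. (1) holds.

Theorem 1 gives $\log N=O(m^{1-3\delta})$, which is at most $m$. The slack of the algorithm is then at most $\alpha$, and its ratio is at most $2^{m^b}$. Since $H$ is polynomial in $m$ and $r\ge m^{b+\delta}$, Eq. (2) holds. We thus decide satisfiability in time

$$\mathrm{poly}(m_0)+2^{O(m^{(1-3\delta)(1+\delta)})}\le\mathrm{poly}(m_0)+2^{O(m^{1-2\delta})}=2^{o(m_0)},$$

which contradicts ETH. ∎

**Corollary 1:** *Assume ETH and fix $\gamma\in(0,1/3)$. No polynomial-time algorithm has slack $(\log N)^{1/3-\gamma}$ and a polylogarithmic ratio. None has constant slack and ratio $2^{(\log N)^{1-\gamma}}$.*

*Proof:* Apply Theorem 2 with $(a,b)=(1/3-\gamma,\ \gamma/2)$ and with $(a,b)=(\gamma/6,\ 1-\gamma)$. Instances of bounded size can be solved exactly. ∎

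**Theorem 3:** *Assume Gap-ETH. There is $\zeta>0$ such that, for all fixed integers $\alpha,t\ge1$, no $O(N^t)$-time algorithm has slack $\alpha$ and ratio $N^{\zeta/(\alpha^5t^4)}$. This holds even for a fixed $H=O(\alpha^2t)$.*

*Proof:* Put $\mu=\lceil C_0/\kappa\rceil$, $g=\mu\alpha t$ and $r=\lfloor m/g^5\rfloor$. For large $m$ we have $r\ge1$, and Eq. (1) holds. The construction time and $N^t$ are both at most $2^{C_0m/\mu}\le2^{\kappa m}$.

With $\zeta=\varepsilon/(8C_0\mu^4)$, the ratio is at most

$$2^{\zeta C_0m/(\mu\alpha^5t^5)}=2^{\varepsilon m/(8g^5)}.$$

This satisfies Eq. (2) for large $m$, which contradicts Gap-ETH. ∎

**Remark 1:** The cheap tree of Theorem 1 has a known root and diameter at most $2H$. The lower bounds therefore also hold when the root is prescribed, and when the diameter is bounded instead of the depth. They hold for shallow-light Steiner trees, which generalize this problem. They exclude randomized algorithms under the randomized forms of the two assumptions.

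## V. Matrix Sketches for Testing an Assignment

Fix $\Phi,\alpha,g,r$ as in Theorem 1. Append fewer than $r$ clauses on fresh variables so that $r$ divides the number of clauses, which we again call $m$. This at most doubles $m$ and preserves both satisfiability and Eq. (1). A $2\varepsilon$-far formula becomes $\varepsilon$-far. Define

$$\theta=\frac{\varepsilon}{28},\quad \eta=\frac{\varepsilon}{4\ln(1/\theta)},\quad f=\frac{\varepsilon}{112\Delta},\quad d_0=\Big\lceil\frac{\eta r}{g}\Big\rceil,\quad s=\Big\lceil\frac{4r}{d_0}\Big\rceil .$$

Then $sd_0\ge4r$ and $s=O(\min\{r,g\})$. From now on, hidden constants depend only on $\Delta$ and $\varepsilon$.

### A. Sketches

Split the variables, of which there are at most $3m$, into parts $X_1,\dots,X_g$ of size at most $4m/g$. Split the clauses into $r$ groups of $q=m/r$ clauses.

For a group $G$, a position $p\in\{1,2,3\}$ and a part $i$, let $n_{G,p,i}$ count the clauses of $G$ whose $p$th variable lies in $X_i$. Place these clauses in distinct cells of a square array of side $\lceil\sqrt{n_{G,p,i}}\rceil$. We call this array *block* $(G,p,i)$.

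An assignment $w_i\in\{0,1\}^{X_i}$ fills the block. The cell of a clause receives the value of its $p$th variable, and unused cells receive $0$. Let $M_i(w_i)$ be the block-diagonal matrix formed by all blocks of part $i$, and let $K_i$ be its order. There are $3rg$ blocks and the numbers $n_{G,p,i}$ sum to $3m$, so the Cauchy–Schwarz inequality gives

$$K:=\sum_iK_i\le2\sum_{G,p,i}\sqrt{n_{G,p,i}}\le6\sqrt{rgm}. \tag{3}$$

Let $U_i=(\mathbb F_2^s)^{K_i}$ and $Q_i=|U_i|$. A vector in $U_i$ has $K_i$ coordinates, each an $s$-bit word.

**Definition 1:** *A sketch of $w_i$ is a pair $(u,\,M_i(w_i)u)$ with $u\in U_i$.*

### B. Challenges and Read-outs

A *challenge* $\rho$ selects one clause $\rho_G$ from each group $G$, so there are $q^r$ challenges. A *claim* $\sigma$ consists of $3r$ bits $\sigma_{G,p}$, where $\sigma_{G,p}$ is a proposed value for the $p$th variable of $\rho_G$.

The claim is *accepted* for $\rho$ if the proposed values make at least one literal true in every selected clause. The entry $\sigma_{G,p}$ *belongs to part $i$* if its variable lies in $X_i$. It is *wrong* for $w_i$ if it differs from the value that $w_i$ gives this variable.

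For $Y=(u,u')\in U_i\times U_i$, we define the *read-out* $\psi_i(Y,\rho,\sigma)\in U_i$ as follows. Start from $u$. For each entry $\sigma_{G,p}$ of part $i$, let $(x,y)$ be the row and column of $M_i$ at which $\rho_G$ sits in block $(G,p,i)$. Replace coordinate $y$ by

$$u'_x+(1+\sigma_{G,p})\,u_y .$$

**Lemma 2:** *Fix $w_i,\rho,\sigma$, and suppose that exactly $d$ entries of part $i$ are wrong. As $Y$ ranges over the sketches of $w_i$, the read-out $\psi_i(Y,\rho,\sigma)$ takes exactly $Q_i2^{-sd}$ values.*

*Proof:* Write $M=M_i(w_i)$. The map from $u$ to the read-out acts separately on each block, and it replaces at most one coordinate per block. The new value of that coordinate is

$$(M_{xy}+1+\sigma_{G,p})\,u_y+\sum_{y'\ne y}M_{xy'}u_{y'} .$$

If the entry is right, $u_y$ has coefficient $1$, and the map is a bijection on the block. If the entry is wrong, $u_y$ has coefficient $0$. The new coordinate is then determined by the other coordinates, which are unchanged, so the image shrinks by the factor $2^s$. ∎

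For example, take a $2\times2$ block with first row $(1,1)$ and test the cell $(1,2)$. The right claim gives $(u_1,u_1+u_2)$, which takes all values. The wrong claim gives only the values $(u_1,u_1)$.

### C. Robustness of the Test

In the network, a path will be able to lie about a few parts without penalty. The next lemma shows that this gains little.

**Lemma 3:** *Let $\Phi$ be $\varepsilon$-far, let $w=(w_1,\dots,w_g)$ be an assignment, and let $F$ be a set of at most $fg$ parts. There are at most $q^r\exp(-\varepsilon r/4)$ pairs $(\rho,\sigma)$ in which $\sigma$ is accepted and has fewer than $\eta r$ wrong entries in the parts outside $F$.*

*Proof:* For a clause $C$, let $\nu(C)$ be the sum of $\theta^d$ over its seven accepted triples. Here $d$ is the number of wrong entries of the triple in parts outside $F$.

We always have $\nu(C)\le7$. If $C$ has no variable in a part of $F$, only the true triple has $d=0$, and that triple is accepted only if $w$ satisfies $C$. Hence

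$$\nu(C)\le7\cdot\mathbf 1[C\text{ meets }F]+\mathbf 1[w\text{ satisfies }C]+7\theta .$$

At most $fg\cdot(4m/g)\cdot\Delta=\varepsilon m/28$ clauses meet $F$. The average of $\nu$ over all clauses is therefore at most $\varepsilon/4+(1-\varepsilon)+\varepsilon/4=1-\varepsilon/2$.

Let $d(\rho,\sigma)$ count all wrong entries outside $F$. By the AM–GM inequality,

$$\sum_{(\rho,\sigma)\text{ accepted}}\theta^{d(\rho,\sigma)}=\prod_G\sum_{C\in G}\nu(C)\le q^r(1-\varepsilon/2)^r\le q^r\exp(-\varepsilon r/2).$$

Each pair counted in the lemma contributes at least $\theta^{\eta r}=\exp(-\varepsilon r/4)$ to the left side. ∎

## VI. Network Construction by Delayed Forgetting

The network runs the test of Section V in $S$ consecutive stages. Set

$$P=2g+2,\qquad S=10\alpha,\qquad D=5\alpha P,\qquad R=\lceil8\alpha/f\rceil .$$

These values give

$$H=SP+2D,\qquad 2\alpha H=4\alpha P\cdot S. \tag{4}$$

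### A. Determine the Workers and the Costs

*1) Layers:* There are layers $0,1,\dots,SP$, and *step* $\ell$ joins layer $\ell-1$ to layer $\ell$. Stage $j\in\{1,\dots,S\}$ consists of the $P$ steps after layer $o=(j-1)P$. It creates the registers in Table II, exactly one per step.

TABLE II: Registers of stage $j$, where $o=(j-1)P$ and $1\le i\le g$.

| Register | Values | First layer | Last layer | Rule at creation |
|---|---|---|---|---|
| $w_{j,i}$ | $\{0,1\}^{X_i}$ | $o+2i-1$ | $o+2i-1+R$ | None |
| $Y_{j,i}$ | $U_i\times U_i$ | $o+2i$ | $o+D$ | It is a sketch of $w_{j,i}$ |
| $\rho_j$ | Challenges | $jP-1$ | $SP$ | None |
| $z_j$ | $U_1\times\dots\times U_g$ | $jP$ | $SP$ | It equals $(\psi_i(Y_{j,i},\rho_j,\sigma))_{i\le g}$ for some $\sigma$ accepted for $\rho_j$ |

A register is *stored* in every existing layer from its first layer to its last. Layer $\ell$ has one worker for every choice of values of its stored registers. Layer $0$ has a single worker, called the *source*.

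Workers in layers $\ell-1$ and $\ell$ are joined by a *link* if they agree on all registers stored in both layers and the new register obeys its rule.

*2) Link Costs:* Put $n_0=1$. Let $n_\ell=Q_in_{\ell-1}$ if step $\ell$ creates some $Y_{j,i}$, let $n_\ell=q^rn_{\ell-1}$ if it creates some $\rho_j$, and let $n_\ell=n_{\ell-1}$ otherwise. Every link of step $\ell$ costs $1/n_\ell$.

A pair $(\rho_j,z_j)$ has $Z=q^rQ_1\cdots Q_g$ possible values, and $n_{jP}=Z^j$.

*3) Hubs:* A worker of layer $\ell$ lies in *sector* $j=\lfloor\ell/P\rfloor$. Its *record* is the sequence of $j$ pairs $(\rho_1,z_1),\dots,(\rho_j,z_j)$, and we call $j$ the length of the record.

For each record of each length $0,\dots,S$, add a new worker called its *hub*. Join the hub to each layer worker with exactly that record by a separate path of $D$ zero-cost edges through new workers. We call these paths *spokes*.

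*4) Other Pairs:* Every remaining pair of workers has cost $2^r$.

**Lemma 4:** *The network has $2^{O(\alpha m/g)}$ workers and can be constructed in time $2^{O(\alpha m/g)}$.*

*Proof:* A layer stores at most $R+1=O(\alpha)$ assignment registers, each of at most $4m/g$ bits.

The other registers take at most $S(3sK+r\log q)$ bits. Eqs. (1) and (3) give $sK=O(m/g)$. Also, $r\log q\le2\sqrt{rm}\le2m/g$. Each layer therefore has $2^{O(\alpha m/g)}$ workers.

The layers, hubs and spokes multiply this count by at most $(SP+1)(D+1)$, which is polynomial in $\alpha g$. Each potential link can be checked by trying the $8^r$ claims, and $r\le m/g$. ∎

Multiplying all costs by $Z^S$ makes them integers of size at most $2^rZ^S\le N^2$. We keep the unscaled costs below.

### B. Satisfiable Formulas

**Lemma 5:** *If $\Phi$ is satisfiable, there is a spanning tree of cost at most $H$ and depth at most $H$ from the source.*

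*Proof:* Let $w=(w_1,\dots,w_g)$ satisfy $\Phi$. Consider the forward paths from the source that act as follows in each stage:

- set $w_{j,i}=w_i$ and choose any sketch of $w_i$, for each $i$;
- choose any challenge;
- compute $z_j$ from the true claim, which is accepted.

There are $n_\ell$ sequences of choices up to step $\ell$. These paths therefore use at most $n_\ell$ links of step $\ell$, and their union costs at most $SP\le H$.

By Lemma 2 with $d=0$, every value of $(\rho_j,z_j)$ is attained in each stage, whatever happened earlier. For every record of length $j$, the union thus reaches a worker of layer $jP$ with that record.

Now add all spokes, at no cost. Each hub is within $SP+D$ hops of the source, and each worker is within $SP+2D=H$ hops. A breadth-first tree of this subgraph has the required properties. ∎

### C. Formulas That Are Far from Satisfiable

Let $\Phi$ be $\varepsilon$-far, and let $\mathcal T$ be a spanning tree of hop diameter at most $2\alpha H$ and cost $B$. If $B\ge2^r$, the bound of Theorem 1 already holds. We may therefore assume that $\mathcal T$ uses only links and spoke edges. By the choice of costs,

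$$\mathcal T\text{ has at most }Bn_\ell\text{ links of step }\ell. \tag{5}$$

*1) Segments:* For each of the $Z^S$ records $\pi$ of length $S$, fix a worker of layer $SP$ with record $\pi$. Consider the path in $\mathcal T$ from the source to this worker. It consists of links, traversed in either direction, and of *jumps*. A jump passes through a hub, takes $2D$ hops, and preserves the sector and the record.

The path can pass between sectors $j-1$ and $j$ only on a link of step $jP$. Let $\tau_j$ be the point just after its last such link, and let $\tau_0$ be its start. That last link is traversed forward, and $\tau_0<\tau_1<\dots<\tau_S$. After $\tau_j$ the path stays in sectors $j$ and higher. Hence the record at $\tau_j$ equals the first $j$ pairs of $\pi$.

We call the piece from $\tau_{j-1}$ to $\tau_j$ *segment $j$* of $\pi$. It is *short* if it has at most $4\alpha P$ hops. By Eq. (4), every $\pi$ has a short segment.

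*2) Structure of a Short Segment:* Suppose that segment $j$ is short, and put $o=(j-1)P$. Since $4\alpha P<D$, the segment has no jump and stays in layers $o,\dots,o+D$.

For $1\le k\le P$, let $\lambda_k$ be its last link of step $o+k$. These links are traversed forward and occur in the order $\lambda_1,\dots,\lambda_P$. After $\lambda_k$, the segment stays in layers $o+k$ and higher.

Let $\tilde w_i$ be the value of $w_{j,i}$ at the end of $\lambda_{2i-1}$, and let $w_i$ be its value at the start of $\lambda_{2i}$. Put

$$F=\{i:\ w_i\ne\tilde w_i\}.$$

Intuitively, the path pays for the assignment $\tilde w_i$ but then sketches $w_i$.

**Lemma 6:** *For a short segment $j$, the following hold.*

1. *$|F|\le fg$.*
2. *From the end of $\lambda_{2i}$ to the end of the segment, the register $Y_{j,i}$ keeps one value $Y_i$, which is a sketch of $w_i$.*
3. *The $j$th pair of $\pi$ is $\big(\rho,(\psi_i(Y_i,\rho,\sigma))_{i\le g}\big)$ for some challenge $\rho$ and accepted claim $\sigma$.*

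*Proof:* A link preserves every register stored at both of its ends.

The piece between $\lambda_{2i-1}$ and $\lambda_{2i}$ starts and ends in layer $o+2i-1$, and it never visits an earlier layer. To change $w_{j,i}$, it must go beyond layer $o+2i-1+R$ and return, which takes more than $2R$ hops. These pieces are edge-disjoint for different $i$. Since $P\le4g$,

$$|F|\le\frac{4\alpha P}{2R}\le\frac{8\alpha g}{R}\le fg .$$

After $\lambda_{2i}$, the segment stays in layers $o+2i,\dots,o+D$, all of which store $Y_{j,i}$. Together with the rule of step $o+2i$, this proves the second statement. The third is the rule of step $jP$, applied to the final link $\lambda_P$. ∎

*3) Counting Records:* We now show that short segments reach few records.

**Lemma 7:** *For each $j$, the fraction of records $\pi$ of length $S$ whose segment $j$ is short is at most $B(g+1)\exp(-\varepsilon r/4)$.*

*Proof:* We call the first $j$ pairs of $\pi$ its *prefix*. All prefixes have equally many extensions. It therefore suffices to show that the records in question have at most $B(g+1)\exp(-\varepsilon r/4)Z^j$ distinct prefixes.

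For each such $\pi$, fix $\rho$ and $\sigma$ as in Lemma 6. Wrong entries are counted with respect to $w_1,\dots,w_g$. The first $j-1$ pairs of the record are constant along segment $j$.

*Case 1: Some part $i\notin F$ has at least $d_0$ wrong entries.*

Charge the prefix to the link $\lambda_{2i-1}$. Its endpoint in layer $o+2i-1$ determines the first $j-1$ pairs. By Lemma 6, it also determines $Y_1,\dots,Y_{i-1}$. Since $i\notin F$, it determines $w_i=\tilde w_i$ as well.

Fix this link, and then fix $(\rho,\sigma)$ in one of at most $q^r8^r$ ways.

- The first $i-1$ read-outs are determined.
- By Lemma 2, the $i$th read-out has at most $Q_i2^{-sd_0}\le Q_i16^{-r}$ possible values.
- The later read-outs have at most $Q_{i+1}\cdots Q_g$ possible values.

One link is thus charged at most $2^{-r}q^rQ_i\cdots Q_g$ distinct prefixes. By Eq. (5), $\mathcal T$ has at most $BZ^{j-1}Q_1\cdots Q_{i-1}$ links of this step. Summing over $i$, Case 1 accounts for at most $Bg\,2^{-r}Z^j$ prefixes.

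*Case 2: Every part outside $F$ has at most $d_0-1$ wrong entries.*

Since $d_0-1<\eta r/g$, there are fewer than $\eta r$ wrong entries outside $F$. Charge the prefix to the link $\lambda_{2g}$. Its endpoint in layer $o+2g$ determines the first $j-1$ pairs and all of $Y_1,\dots,Y_g$.

This link also determines $w_1,\dots,w_g$ and $F$. Indeed, $\mathcal T$ has a unique path from the source that ends with $\lambda_{2g}$. For each $k\le2g$, the link $\lambda_k$ is the last link of step $o+k$ on that path.

Once the link is fixed, the prefix therefore depends only on $(\rho,\sigma)$. By Lemma 3, at most $q^r\exp(-\varepsilon r/4)$ such pairs can occur. By Eq. (5), $\mathcal T$ has at most $BZ^j/q^r$ links of this step. Case 2 thus accounts for at most $B\exp(-\varepsilon r/4)Z^j$ prefixes.

Since $2^{-r}\le\exp(-\varepsilon r/4)$, adding the two cases proves the lemma. ∎

### D. Proof of Theorem 1

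Lemma 4 gives the size and the construction time. Lemmas 1 and 5 give the first statement.

For the second statement, every record of length $S$ has a short segment. Summing Lemma 7 over the $S$ stages gives

$$1\le S\,B\,(g+1)\exp(-\varepsilon r/4).$$

Since $S(g+1)\le H$, we obtain $B\ge\exp(\varepsilon r/4)/H$. ∎

## VII. Conclusion

Under ETH, a polynomial-time algorithm for general symmetric costs cannot come within a polylogarithmic factor of the best $H$-tier cost while using only $(\log N)^{1/3-\gamma}H$ tiers. The logarithmic loss in depth of the classical algorithm [3] is thus necessary up to its exponent. Under Gap-ETH, the polynomial loss in cost that [4] incurs at constant slack is necessary in the same sense.

These are worst-case results about total communication cost. They do not cover metric or geometric costs, or the completion time of clusters that transmit in parallel. The exact exponent of the slack needed for a polylogarithmic ratio remains open. Under ETH it lies between $1/3$ and $1$.

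## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] Q. Ma, J. Liu, H. Xu, Q. Jia, and R. Xie, "FRACTAL: Data-aware clustering and communication optimization for decentralized federated learning."

[3] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III, "Bicriteria network design problems," *Journal of Algorithms*, vol. 28, 1998.

[4] D. E. Hershkowitz and R. Z. Huang, "Simple length-constrained minimum spanning trees," arXiv preprint, 2024.

[5] Z. Wang, H. Xu, J. Liu, H. Huang, C. Qiao, and Y. Zhao, "Resource-efficient federated learning with hierarchical aggregation in edge computing," in *IEEE INFOCOM*, 2021.

[6] O. Marfoq, C. Xu, G. Neglia, and R. Vidal, "Throughput-optimal topology design for cross-silo federated learning," in *NeurIPS*, 2020.

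[7] G. Kortsarz and D. Peleg, "Approximating the weight of shallow Steiner trees," *Discrete Applied Mathematics*, vol. 93, 1999.

[8] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, "Approximation algorithms for directed Steiner problems," *Journal of Algorithms*, vol. 33, 1999.

[9] E. Althaus, S. Funke, S. Har-Peled, J. Könemann, E. A. Ramos, and M. Skutella, "Approximating $k$-hop minimum-spanning trees," *Operations Research Letters*, vol. 33, 2005.

[10] D. E. Hershkowitz and R. Z. Huang, "Planar length-constrained minimum spanning trees," arXiv preprint, 2025.

[11] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *STOC*, 2003.

[12] "Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan," arXiv:2612.30711, 2026.

[13] "Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree," arXiv:2612.31515, 2026.

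[14] "Tight approximation bounds for group Steiner tree and directed Steiner tree," arXiv:2612.22610, 2026.

[15] S. Li and B. Laekhanukit, "Polynomial integrality gap of flow LP for directed Steiner tree," in *SODA*, 2022.

[16] É. Bamas, "Lift-and-project integrality gaps for Santa Claus," arXiv:2406.18273, 2024.

[17] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *CCC*, 2014.

[18] A. Abboud, A. Rubinstein, and R. Williams, "Distributed PCP theorems for hardness of approximation in P," in *FOCS*, 2017.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

[20] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[21] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *ICALP*, 2017.

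[22] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, vol. 54, 2007.

[23] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM Journal on Computing*, vol. 38, 2008.

[24] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *Journal of Computer and System Sciences*, vol. 43, 1991.
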